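# Sharp Spacing Thresholds and Time-uniform Bounds for Piecewise i.i.d Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits with piecewise i.i.d. rewards in $[0,1]$, where a changepoint may move all the means at once. Mukherjee and Maillard (2019) gave a gap-dependent logarithmic regret bound for such global changes, under separation and isolation assumptions. We sharpen their bound and determine how much separation logarithmic regret requires. Our algorithm knows neither the horizon $T$ nor the number of changepoints $G$. For well separated changes, it removes a factor $K^2$ from the cost of detection and replaces $\log T$ by the logarithms of the lengths of the pieces. If every change moves every mean by at least $\varepsilon\le 1/4$, the critical spacing between changepoints is
$$\frac{2\log T}{\log(1/(1-\varepsilon^2))}.$$
At any fixed factor above this spacing, the algorithm attains logarithmic regret per change. At any fixed factor below it, two changepoints force polynomial regret on every policy. More generally, we find the exact exponent of the minimax regret for every spacing proportional to $\log(T/G)$.

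## 1 Introduction

In a piecewise i.i.d. bandit, a learner pulls one of $K$ arms in each of $T$ rounds. The reward distributions stay fixed except at $G$ unknown changepoints. If a single arm can change while the learner plays another, regret of order $\sqrt T$ is unavoidable even when all gaps are large (Garivier and Moulines, 2011).

Mukherjee and Maillard (2019) observed that this obstacle disappears when all arms change together, because any arm then reveals the change. Their Theorem 1 bounds the regret of an anytime algorithm, UCBL-CPD, by a gap-dependent multiple of $\log T$, plus a linear term for undetectable gaps. It assumes that changes are global, that they are separated by more than a detection delay, and that undetectable changes are isolated.

Some separation is necessary. Two global changes in quick succession can return the best arm to its old mean and leave another arm improved. A learner that misses the short piece between them then faces a local change. We determine how long that piece must be, and what the regret is when it is shorter. Our contributions are the following.

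**1. Problem setup:** Our first bound holds for every piecewise i.i.d. instance. Our second holds for every instance with global changes, however close together they are. Failures of separation appear as explicit terms in these bounds.

**2. Algorithmic:** We propose the Sentinel Changepoint Detector (SCPD). It runs its test on one arm, the *sentinel*, which it plays in most rounds. The detection delay therefore does not grow with $K$. Sentinels are drawn from the pulls of a UCB routine that recovers from outdated data without a restart.

**3. Regret bounds:** Theorem 1 improves the gap-dependent bound. Theorem 2 and Corollary 1 give logarithmic regret at any fixed factor above the critical spacing. Theorem 3 is a matching lower bound, and Theorem 4 gives the resulting minimax exponent.

**Table 1: Comparison of bounds.** Here $G\ge2$, $H$ bounds the sum of inverse optimality gaps in each piece, $\bar\Delta$ is the largest optimality gap, and $I(\varepsilon)=-\frac12\log(1-\varepsilon^2)$.

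| Result | Condition | Order of regret |
|---|---|---|
| AdSwitch (Auer et al., 2019) | none | $\sqrt{KGT\log T}$ |
| ADR-bandit (Komiyama et al., 2024) | detectable global changes | $\sqrt{GT}$ up to logarithms, for fixed $K$ |
| UCBL-CPD | separated global changes, detectable at level $\varepsilon$ | $G(H+K^2\bar\Delta/\varepsilon^2)\log T$ |
| Theorem 1 | spacing $C\log T/\varepsilon^2$ | $G(H+\bar\Delta/\varepsilon^2)\log(T/G)$ |
| Corollary 1 | spacing $(1+\kappa)\log T/I(\varepsilon)$ | $G(H+\bar\Delta/\varepsilon^2)\log T$ |
| Theorem 4, any policy | spacing $(1-\kappa)\log T/I(\varepsilon)$ | at least $T^{\kappa/2-o(1)}$ |

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states and discusses the results, Section 5 reviews related work, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Problem Setup

### 2.1 Preliminaries

The rewards $X_{i,t}\in[0,1]$ are independent. The changepoints $1=t_0<t_1<\dots<t_G\le T$ are deterministic, and $t_{G+1}=T+1$. Piece $g$ is $\rho_g=[t_g,t_{g+1})$. It has length $\ell_g$, and arm $i$ has mean $\mu_{i,g}$ on it.

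**Definition 1.** The optimality gaps are $\Delta_{i,g}=\max_j\mu_{j,g}-\mu_{i,g}$. We write $\bar\Delta_g=\max_i\Delta_{i,g}$ and $\bar\Delta=\max_g\bar\Delta_g$.

**Definition 2.** For $g\ge1$, the changepoint gap is $\varepsilon_g=\min\{1/2,\ \min_i|\mu_{i,g}-\mu_{i,g-1}|\}$. The changepoint is *global* if $\varepsilon_g>0$.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. If $\hat q$ is the average of $w$ independent $[0,1]$-valued variables of mean $q$, then (Hoeffding, 1963)
$$\mathbb P\big(w\,\mathrm{kl}(\hat q,q)\ge y\big)\le2e^{-y},\qquad \mathbb P\big(|\hat q-q|\ge\sqrt{y/(2w)}\big)\le 2e^{-y}.\tag{1}$$
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.

### 2.2 Regret Definition

If arm $i_t$ is pulled in round $t$, the expected regret is
$$R_T=\sum_{g=0}^G R^{(g)},\qquad R^{(g)}=\mathbb E\sum_{t\in\rho_g}\Delta_{i_t,g}.$$

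### 2.3 Problem Complexity

The hardness of learning piece $g$ is $H_g=\sum_{i:\Delta_{i,g}>0}1/\Delta_{i,g}$. It satisfies $\bar\Delta_g\le\sum_i\Delta_{i,g}\le H_g$.

The hardness of noticing a change is described, for $0<\varepsilon\le1/2$, $w>0$ and $y\ge0$, by
$$I(\varepsilon)=-\tfrac12\log(1-\varepsilon^2)\ \ge\ \varepsilon^2/2,$$
$$\Psi_\varepsilon(w,y)=\min\big\{w\,\mathrm{kl}(x,q):\ x,p,q\in[0,1],\ |p-q|\ge\varepsilon,\ w\,\mathrm{kl}(x,p)\le y\big\}.$$
We put $\Psi_\varepsilon(w,y)=0$ for $w\le0$. The number $I(\varepsilon)$ is the least Chernoff information between Bernoulli laws whose means differ by $\varepsilon$. The function $\Psi$ is the exponent of missing such a difference with $w$ samples, when false alarms have exponent $y$.

**Lemma 1 (Properties of $\Psi$).**

(a) $\Psi$ is nondecreasing in $\varepsilon$ and $w$, nonincreasing in $y$, and positively homogeneous of degree one in $(w,y)$. It is lower semicontinuous in $(\varepsilon,w,y)$ on $w>0$.

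(b) The minimum is attained with $x,p,q\in[\frac12-\varepsilon,\frac12+\varepsilon]$.

(c) $\Psi_\varepsilon(w,y)\ge2wI(\varepsilon)-y$, with equality when $y=wI(\varepsilon)$.

*Proof.* See Appendix A.

### 2.4 The Worst Case

Fix $p,q\in[\frac14,\frac34]$ and $\Delta\in(0,\frac14]$, and consider three states with Bernoulli rewards.

| State | Mean of arm 1 | Mean of every other arm |
|---|---|---|
| $\mathsf A$ | $p$ | $p-\Delta$ |
| $\mathsf B$ | $q$ | $1$ if $p\le\frac12$, and $0$ otherwise |
| $\mathsf A'$ | $p$ | $p+\Delta$ |

All nonzero optimality gaps are at least $\Delta$. A transition into or out of $\mathsf B$ moves every mean by at least $\min\{|p-q|,\frac14\}$. Our hard instances have a long piece in state $\mathsf A$, a short one in state $\mathsf B$, and a long one in state $\mathsf A'$.

## 3 Algorithms

We first describe the UCB routine, which we call the *explorer*. It discards all its rewards at the end of each of a sequence of doubling blocks. It keeps only a scale $v_i$ for each arm, which tunes the confidence interval to the number of pulls that the arm recently needed.

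**Algorithm 1: Explorer**

1. Set $v_i=2$ for every arm.
2. For $r=0,1,2,\dots$, play block $r$, which consists of the steps $2^r\le k<2^{r+1}$:
   - Let $n_i$ and $\hat\mu_i$ be the number of pulls and the average reward of arm $i$ so far in this block.
   - At step $k$, pull an arm $J_k$ maximizing
   $$U_i=\hat\mu_i+\frac{\phi_i}{n_i},\qquad \phi_i=\sqrt{(n_i+v_i)\Big(4+\tfrac14\log\big(1+\tfrac{n_i}{v_i}\big)\Big)},$$
   where $U_i=\infty$ if $n_i=0$.
   - At the end of the block, set $v_i\leftarrow1+n_i+v_i/2$ for every arm.

SCPD takes an integer $M\ge4$ and a cap $L\in\{1,2,\dots\}\cup\{\infty\}$. With $L=\infty$ it is an anytime algorithm. Put
$$\eta=1/M,\qquad \mathcal W=\{\lceil(1+\eta)^j\rceil:j=0,1,\dots\},\qquad b(a)=\log\big(64M^2a\log^4(ea)\big).$$

**Algorithm 2: SCPD$(M,L)$**

Play successive epochs, each with a new explorer. In round $a=1,2,\dots$ of an epoch:

1. If $a=(k-1)M+1$ for an integer $k$, play step $k$ of the explorer. Then toss an independent coin. With probability $2/(k+1)$, make $J_k$ the sentinel and empty the record.
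2. Otherwise, pull the sentinel, append its reward to the record, and call Algorithm 3 with threshold $b(a)$. The explorer does not see this reward.
3. End the epoch if an alarm was raised or if $a=L$.

**Algorithm 3: Changepoint Detection with threshold $y$**

For each pair $n,w\in\mathcal W$ with $n+w$ at most the length of the record:

1. Let $\hat q$ be the average of the last $w$ entries, and $\hat p$ the average of the $n$ entries before them.
2. Raise an alarm if $w\,\mathrm{kl}(\hat q,z)>y$ for every $z\in[0,1]$ with $|z-\hat p|\le\sqrt{y/(2n)}$.

**Running time:** Only the admissible $z$ closest to $\hat q$ needs checking. With prefix sums, round $t$ takes $O(K+M^2\log^2(2t))$ operations.

## 4 Main Results

Throughout, $C$ denotes a constant that depends only on $M$ and may change from line to line. The *age* $a(t)$ is the number of rounds of the current epoch played before round $t$. It is known before round $t$, and
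$$a(t)<\min\{L,t\},\qquad a(t+1)\le a(t)+1.$$

The analysis has two parts. Lemmas 2 to 4 show that outdated data cost at most a constant times the age times the largest current gap. Lemma 5 shows that a global change reduces the expected age. Both parts hold from an arbitrary history, so we never need earlier changes to have been detected.

**Lemma 2 (Recovery of the explorer).** Let $\mu$ be a vector of means with gaps $\Delta_i$, largest gap $\Delta_{\max}$ and $H=\sum_{\Delta_i>0}1/\Delta_i$. Suppose that at the steps $k_0<k\le k_1$ the mean of each arm $i$ is within $\omega$ of $\mu_i$. Put $\Gamma=\max\{\Delta_i:\Delta_i\le8\omega\}$. Conditionally on any outcome of the first $k_0$ steps,
$$\mathbb E\sum_{k_0<k\le k_1}\Delta_{J_k}\le C\big(\Delta_{\max}k_0+H\log(2k_1)+\Gamma k_1\big).$$

*Proof (Outline).* The regret of a block is bounded by a small fraction of the regret of earlier blocks, plus terms that telescope. See Appendix B.

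**Lemma 3 (Number of epochs).** The expected number of epochs starting in $\rho_g$ is at most $2(1+\ell_g/L)$.

**Lemma 4 (Regret of a piece).** Let $j\in\{g-1,g\}$ with $j\ge0$, and put $\ell=t_{g+1}-t_j$. Let $\Gamma$ be the largest gap $\Delta_{i,g}$ not exceeding $8\max_k|\mu_{k,g}-\mu_{k,j}|$, so that $\Gamma=0$ if $j=g$. If the round $u\in[t_j,t_{j+1}]$ is determined before round $t_j$, then
$$R^{(g)}\le C\Big(1+\frac{\ell}{L}\Big)H_g\log(2\min\{L,\ell\})+C\Gamma\ell+C\bar\Delta_g\,\mathbb E\big[(u-t_g)_++a(u)\big].$$

*Proof.* Both lemmas are proved in Appendix C.

For $A\ge1$ and a global changepoint $g$, define
$$D(A,\varepsilon)=\Big\lceil\frac{4M^2b(2A)}{\varepsilon^2}\Big\rceil,\qquad \delta_g(A)=\exp\Big\{-\Psi_{(1-\eta)\varepsilon_g}\big((1-2\eta)\ell_g-1,\ b(2A)\big)\Big\}.$$
Note that $D(A,\varepsilon)\le C\log(2A)/\varepsilon^2$.

**Lemma 5 (Age after a change).** Let $g$ be global, let $A\ge1$, and suppose that $D=D(A,\varepsilon_g)\le\ell_{g-1}$. Conditionally on any history before round $t_g-D$ with $a(t_g-D)\le A$,
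$$\mathbb E\,a\big(t_g+\min\{\ell_g,D\}\big)\le CD+2A\,\delta_g(A)\,\mathbf 1\{\ell_g<D\}.$$

*Proof.* See Appendix D.

Call a changepoint $g\ge1$ *clear* if it is global and $\min\{\ell_{g-1},\ell_g\}\ge2D(t_g,\varepsilon_g)$. By convention, $0$ is clear. For $g\ge1$ we use three more quantities:

- $s_g=t_g-t_h$, where $h<g$ is the last clear changepoint before $g$.
- $d_g=\log(2s_g)/\varepsilon_g^2$ if $g$ is clear. We also set $d_0=0$.
- $\Gamma_g$, the largest gap $\Delta_{i,g}$ not exceeding $8\max_k|\mu_{k,g}-\mu_{k,g-1}|$.

**Theorem 1 (Gap-dependent bound of SCPD).** For every piecewise i.i.d. instance and every $T$, SCPD$(M,\infty)$ satisfies
$$R_T\le C\sum_{g=0}^GH_g\log(2\ell_g)+C\sum_{g=1}^GQ_g,$$
where $Q_g$ is the smallest of the following quantities that apply:

(a) $\bar\Delta_gd_g$, if $g$ is clear;

(b) $\bar\Delta_g\min\{s_g,\ell_g\}$, for any $g$;

(c) $\bar\Delta_gd_{g-1}+H_g\log(2\ell_{g-1})+\Gamma_g(\ell_{g-1}+\ell_g)$, if $g-1$ is clear.

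In particular, if all changepoints are clear, then
$$R_T\le C\sum_{g=0}^G\ \sum_{i:\Delta_{i,g}>0}\frac{\log(2\ell_g)}{\Delta_{i,g}}+C\sum_{g=1}^G\frac{\bar\Delta_g\log(2\ell_{g-1})}{\varepsilon_g^2}.\tag{2}$$

*Proof (Outline).* One use of Lemma 5 bounds the expected age at $t_g$ by $Cs_g$. A second use, at that age, gives the delay $d_g$. Lemma 4 converts both into regret. See Appendix E.

**Discussion 1.** Take $M=4$, so that $C$ is an absolute constant. Theorem 1 improves on Theorem 1 of Mukherjee and Maillard (2019) in three ways.

- For a change detectable on all arms, their bound charges order $K^2\bar\Delta_g\log T/\Delta(t_g,\delta)^2$. Their threshold $\Delta(t_g,\delta)$ is at most the smallest change of a mean. The charge in (2) has no factor of $K$.
- The first sum in (2) has the order of the usual bound for UCB restarted by an oracle. By concavity, (2) gives the $\log(T/G)$ rate of Table 1 without knowledge of $T$ or $G$. They note that their upper bounds miss this factor $G$ inside the logarithm.
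- They pay a term linear in $T$ for undetectable gaps. In (c), the linear term vanishes whenever the change is less than an eighth of the smallest positive optimality gap.

Clearness involves a large numerical constant, so it is not identical to their notion of detectability. The next result removes that constant.

**Theorem 2 (Bound for short pieces).** Suppose all changepoints are global. Put $A_g=\min\{L,t_g\}$ and $N=\min\{L,T\}$. Then SCPD$(M,L)$ satisfies
$$R_T\le C\log(2N)\Big[\sum_{g=0}^G\Big(1+\frac{\ell_g}L\Big)H_g+\sum_{g=1}^G\frac{\bar\Delta}{\varepsilon_g^2}\Big]+C\bar\Delta\sum_{g=1}^{G-1}A_g\,\delta_g(A_g).\tag{3}$$

**Corollary 1 (Logarithmic regret above the threshold).** Let $\kappa\in(0,1]$ and $M=\lceil20/\kappa\rceil$. Suppose all changepoints are global and
$$\ell_g\ge(1+\kappa)\frac{\log A_g}{I(\varepsilon_g)}\qquad\text{for }1\le g<G.$$
Then the last sum in (3) can be omitted. In particular, for $L=\infty$,
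$$R_T\le C_\kappa\log(2T)\Big[\sum_{g=0}^GH_g+\sum_{g=1}^G\frac{\bar\Delta}{\varepsilon_g^2}\Big].$$

*Proof (Outline).* In a run of short pieces, only the first change needs to be detected. The later pieces add little to the age. Both results are proved in Appendix F.

We turn to the lower bound. Use the states of Section 2.4 over $n$ rounds. The instance $\nu_0$ stays in state $\mathsf A$. For $s\in\mathcal S=\{jm+1:1\le j\le n/(2m)\}$, the instance $\nu_s$ is in state $\mathsf A$ before round $s$, in state $\mathsf B$ on $[s,s+m)$, and in state $\mathsf A'$ afterwards.

**Theorem 3 (Lower bound).** Let $m,W$ be positive integers with $2m\le W\le n/2$, and let $k\in\{0,\dots,m\}$. Write $P_z=\binom mkz^k(1-z)^{m-k}$, and suppose that $P_p\ge m/(2W)$. Every policy satisfies
$$R_n(\nu_0)\ge\frac{\Delta n}{32W}\qquad\text{or}\qquad\max_{s\in\mathcal S}R_n(\nu_s)\ge\frac{\Delta WP_q}{8}.$$

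*Proof (Outline).* Under $\nu_0$, windows of length $m$ in which arm 1 has $k$ successes occur too often for the policy to investigate most of them. A real visit to $\mathsf B$ produces such a window with probability $P_q$. See Appendix G.

Fix $K\ge2$ and $\varepsilon,\Delta\in(0,\frac14]$. Let $R^*(T,G,m)$ be the minimax regret over the instances that have at most $G$ changepoints, all $\varepsilon_g\ge\varepsilon$, all $\ell_g\ge m$, and all nonzero optimality gaps at least $\Delta$. The policy may know all these parameters.

**Theorem 4 (Minimax exponent).** Fix $c>0$. Let $G\ge2$ and $T$ vary so that $Z=T/G\to\infty$, and put $m=\lceil c\log Z\rceil$. Then
$$R^*(T,G,m)=G\,Z^{\alpha+o(1)},\qquad \alpha=\inf_{0\le y\le1}\max\big\{1-y,\ y-\Psi_\varepsilon(c,y)\big\}.$$
If $cI(\varepsilon)<1$, then $\alpha\ge(1-cI(\varepsilon))/2>0$. If $cI(\varepsilon)\ge1$, then $\alpha=0$. If $cI(\varepsilon)>1$, then $R^*(T,G,m)=\Theta(G\log(T/G))$.

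*Proof (Outline).* The upper bound is Theorem 2 with $L=\lceil Z^y\rceil$. The lower bound repeats Theorem 3 on order $G$ stretches of time. See Appendix H.

**Discussion 2.** The case $G=2$ shows that the constant $1/I(\varepsilon)$ in Corollary 1 cannot be lowered, even for a policy that knows $T$, $G$, $\varepsilon$ and $\Delta$.

For small $\varepsilon$ the exponent has an approximate closed form. Define
$$\alpha_0(\theta)=\begin{cases}1/2,&\theta\le1/2,\\ 1-\big(\sqrt{2\theta+1}-\sqrt\theta\big)^2,&1/2\le\theta\le4,\\ 0,&\theta\ge4.\end{cases}$$
Appendix H shows that, with $\theta=2c\varepsilon^2$,
$$\alpha_0\big(\theta/(1-4\varepsilon^2)\big)\le\alpha\le\alpha_0(\theta).\tag{4}$$
Thus the whole passage from the rate $\sqrt{GT}$ to the rate $G\log(T/G)$ takes place while the spacing grows by a factor of about eight.

## 5 Related Works

The closest work is Mukherjee and Maillard (2019). From it we take the global model, the aim of an anytime gap-dependent bound, and the use of Laplace intervals and scan tests for this problem. Our proofs do not rely on its results. Komiyama et al. (2024) also study global changes and also set aside rounds for a monitored arm. They obtain logarithmic regret in stationary environments and square-root regret under abrupt global changes, and they cover gradual changes as well. Neither paper identifies the spacing that logarithmic regret requires.

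For arbitrary changes, square-root guarantees are given by Garivier and Moulines (2011) and Auer et al. (2019), and under separation conditions by Besson et al. (2022) and Huang et al. (2025). Seznec et al. (2020) obtain gap-dependent logarithmic regret without separation when the means can only decrease. That restriction excludes the instances of Section 2.4.

Outside bandits, Gafni et al. (2026) track a fully observed mean under squared loss with logarithmic regret and no separation. Theorem 4 shows that the analogous statement fails for bandits, even with global changes. Madhusudanarao and Singh (2026) obtain logarithmic regret by passive detection in a control problem, under a sufficient spacing condition.

Several of our tools have earlier sources. The explorer's interval comes from the method of mixtures (Robbins and Siegmund, 1970; Abbasi-Yadkori et al., 2011). Limiting the influence of bad data by relying on the preceding block is an idea of Gupta et al. (2019). Besson and Kaufmann (2018) show that geometric doubling with full restarts does not preserve logarithmic regret, which is why we carry the scales forward. The sentinel is chosen by weighted reservoir sampling (Chao, 1982).

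The exponents $I$ and $\Psi$ come from Chernoff (1952) and Hoeffding (1965). A similar balance between two kinds of error gives the phase diagrams of variable selection (Ji and Jin, 2012). Theorem 3 extends the unexplored-window argument of Garivier and Moulines (2011) by conditioning on a rare pattern of rewards.

## 6 Conclusions and Future Works

For global changes of size $\varepsilon$, the minimax regret passes from polynomial to logarithmic at spacing $\log(T/G)/I(\varepsilon)$, and we have found its exponent at every smaller multiple of $\log(T/G)$. For clear changes, an anytime algorithm pays only for the lengths of the individual pieces, with a detection cost independent of $K$.

Some questions remain. At the threshold itself we know the regret only up to a factor $(T/G)^{o(1)}$. The policy in Theorem 4 tunes $L$ using the parameters of the class. We have not obtained the refined logarithm $\log(T\Delta^2/K)$ that Mukherjee and Maillard state for their known-horizon algorithm. Our numerical constants are not optimized, and we report no experiments.

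## Appendix A. Proof of the Properties of $\Psi$ (Lemma 1)

**Step 1 (Regularity).** Since $\mathrm{kl}$ is lower semicontinuous on $[0,1]^2$, the feasible set is compact and the minimum is attained. Monotonicity and homogeneity follow from the definition. Along a convergent sequence of parameters, any subsequential limit of minimizers is feasible for the limiting parameters. This gives lower semicontinuity.

**Step 2 (Location of a minimizer).** We use
$$\mathrm{kl}(x,z)=\int_x^z\frac{v-x}{v(1-v)}\,dv.\tag{5}$$
By symmetry assume $p<q$. First project $x$ onto $[p,q]$. Then shrink $[p,q]$ to a subinterval of length $\varepsilon$ containing $x$. Finally, translate all three points toward $1/2$ until the interval contains $1/2$. By (5), none of these operations increases $\mathrm{kl}(x,p)$ or $\mathrm{kl}(x,q)$. This proves (b).

**Step 3 (Chernoff information).** Put $B=\sqrt{pq}+\sqrt{(1-q)(1-p)}$. The log-sum inequality gives $\mathrm{kl}(x,p)+\mathrm{kl}(x,q)\ge-2\log B$. By Cauchy–Schwarz,
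$$B^2\le(p+1-q)(q+1-p)\le1-\varepsilon^2.$$
This proves the inequality in (c). Equality is attained at $x=1/2$, $p=(1-\varepsilon)/2$, $q=(1+\varepsilon)/2$. ∎

## Appendix B. Proof of Recovery of the Explorer (Lemma 2)

**Step 1 (Notation).** Extend the environment beyond step $k_1$ with means $\mu$. Let $n_{i,r}$ be the total number of pulls of arm $i$ in block $r$, and let $v_{i,r}$ be its scale during that block. Put
$$Y_r=\sum_i\Delta_in_{i,r},\qquad V_r=\sum_i\Delta_iv_{i,r}.$$
Let $r_0$ be the least $r\ge1$ with $2^r>k_0$, and let $r_1=\lfloor\log_2k_1\rfloor$. The blocks before $r_0$ cost at most
$$2^{r_0}\Delta_{\max}\le2k_0\Delta_{\max}+2H.$$
We may therefore assume $r_1\ge r_0$.

By induction, $v_{i,r}\ge2$ and $\sum_i(v_{i,r}-2)\le2^r$. Together with the update rule, this gives
$$V_{r_0}\le2H+2^{r_0}\Delta_{\max},\qquad V_{r+1}\le H+Y_r+\frac{V_r}2,\qquad 1+\frac{n_{i,r}}{v_{i,r}}\le\frac{2v_{i,r+1}}{v_{i,r}}.\tag{6}$$

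**Step 2 (Laplace method).** Fix $r\ge r_0$ and condition on the history before block $r$. Let $S_i$ be the running sum of the rewards of arm $i$ in this block, each centered at its true mean. Whenever $n_i\ge1$,
$$\Big|U_i-\mu_i-\frac{S_i+\phi_i}{n_i}\Big|\le\omega.\tag{7}$$
By Hoeffding's lemma, $\exp(\lambda S_i-\lambda^2n_i/8)$ is a supermartingale for every real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,4/v_i)$ gives the supermartingale
$$\exp\Big\{\frac{2S_i^2}{n_i+v_i}-\frac12\log\Big(1+\frac{n_i}{v_i}\Big)\Big\}.$$
Let $\zeta_i\ge0$ be the largest value of this exponent during the block. Ville's inequality gives $\mathbb P(\zeta_i\ge y)\le e^{-y}$, and hence $\mathbb E\zeta_i\le1$.

Pulls of arms with $\Delta_i\le8\omega$ cost at most $\Gamma2^r$. Call a pull of any other arm $i$ *high* if $U_i>\mu_i+\Delta_i/2$ when it is chosen, and *low* otherwise.

**Step 3 (High pulls).** Put $\Lambda_{i,r}=\zeta_i+8+\log(1+n_{i,r}/v_{i,r})$. At a high pull with $n_i\ge1$, (7) gives $S_i+\phi_i\ge n_i\Delta_i/4$. Hence
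$$\frac{n_i^2\Delta_i^2}{16}\le2S_i^2+2\phi_i^2\le(n_i+v_i)\Lambda_{i,r}.$$
Either $n_i\le v_i/8$, or $n_i+v_i<9n_i$ and so $n_i\le144\Lambda_{i,r}/\Delta_i^2$. The high pulls of the block therefore cost at most
$$H+\frac{V_r}8+144\sum_{\Delta_i>0}\frac{\Lambda_{i,r}}{\Delta_i}.\tag{8}$$

**Step 4 (Low pulls).** Let $\mu^*=\max_i\mu_i$. At a low pull of arm $i$, every index is at most $\mu^*-\Delta_i/2$. In particular, every arm has already been pulled in the block. Let $\gamma=Y_{r-1}/2^{r-1}$ be the average gap played in the preceding block.

First consider the arms with $\Delta_i\le8\gamma$, and fix an optimal arm $*$. By (7), a low pull implies $S_*+\phi_*<0$, and hence $\zeta_*\ge8$. The low pulls of all these arms together have expected cost at most $2^r\cdot8\gamma e^{-8}\le Y_{r-1}/4$.

Now let $\Delta_i>8\gamma$. By Markov's inequality, the set $\mathcal B=\{j:\Delta_j\le2\gamma\}$ received at least half of the pulls of the preceding block. Hence $\sum_{j\in\mathcal B}v_j\ge2^{r-2}$, and
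$$\sum_{j\in\mathcal B}\phi_j\ge2\sum_{j\in\mathcal B}\sqrt{v_j}\ge2^{r/2}.$$
At a low pull of $i$, each $j\in\mathcal B$ has $U_j\le\mu_j-\Delta_i/4$. By (7), this gives $S_j+\phi_j\le-n_j\Delta_i/8$. Write $S=\sum_{j\in\mathcal B}S_j$ and $n=\sum_{j\in\mathcal B}n_j$. Summing over $\mathcal B$ gives
$$-\Delta_iS-\Delta_i^2n/8\ge\Delta_i2^{r/2}.$$
The exponential of the left side is a supermartingale started at $1$. So a low pull of $i$ occurs with probability at most $\exp(-\Delta_i2^{r/2})$. Since $z^2e^{-z}\le1$ for $z\ge0$, the expected cost of these pulls is at most
$$2^r\Delta_i\exp(-\Delta_i2^{r/2})\le1/\Delta_i.$$
In total, low pulls have conditional expected cost at most $Y_{r-1}/4+H$.

**Step 5 (Summation).** All sums below run over $r_0\le r\le r_1$. Put $\Sigma=\sum_r\mathbb EY_r$. The last inequality in (6) telescopes after taking logarithms, so $\sum_r\mathbb E\Lambda_{i,r}\le C\log(2k_1)$. The second inequality in (6) gives
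$$\sum_rV_r\le2V_{r_0}+2\sum_r(H+Y_r).$$
Combining these with (8) and Step 4,
$$\Sigma\le2\Gamma k_1+CH\log(2k_1)+\tfrac14\big(\mathbb EV_{r_0}+\Sigma\big)+\tfrac14\big(\mathbb EY_{r_0-1}+\Sigma\big).$$
Move $\Sigma/2$ to the left, and bound $V_{r_0}$ and $Y_{r_0-1}$ by Step 1. ∎

## Appendix C. Proof of the Regret of a Piece (Lemmas 3 and 4)

It is convenient to consider the *continued run* of an epoch, in which alarms and the cap are ignored. It agrees with the real run until the epoch ends. In the continued run, the explorer's pulls are independent of the coins, and neither depends on the rewards of sentinel rounds.

**Step 1 (False alarms).** Take an epoch starting in $\rho_g$. Condition on the earlier history, and on the explorer's pulls and the coins of its continued run. Within $\rho_g$, each record consists of independent variables with a common mean $\mu$. An alarm for the pair $(n,w)$ in round $a$ of the epoch requires
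$$|\hat p-\mu|>\sqrt{b(a)/(2n)}\qquad\text{or}\qquad w\,\mathrm{kl}(\hat q,\mu)>b(a).$$
By (1), this has probability at most $4e^{-b(a)}$. The grid $\mathcal W$ has at most $2M\log(ea)$ elements up to $a$. So the probability of an alarm within $\rho_g$ is at most
$$\sum_{a\ge1}16M^2\log^2(ea)\,e^{-b(a)}=\frac14\sum_{a\ge1}\frac1{a\log^2(ea)}\le\frac12.$$

Let $X$ be the number of epochs starting in $\rho_g$. All but the last end within $\rho_g$, and at most $\ell_g/L$ of those reach the cap. Thus $\mathbb EX\le1+\ell_g/L+\mathbb EX/2$. This proves Lemma 3.

**Step 2 (Cost of the sentinel).** Call explorer step $k$ and the following $M-1$ rounds *frame* $k$. The sentinel of frame $k'$ survives through frame $k\ge k'$ with probability
$$\prod_{l=k'+1}^k\frac{l-1}{l+1}=\frac{k'(k'+1)}{k(k+1)}.$$
These probabilities sum to $k'+1$ over $k\ge k'$. The pull $J_{k'}$ is selected with probability $2/(k'+1)$, so it serves as sentinel for at most two frames in expectation.

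Charge $\Delta_{i_t,g}$ to every round $t\in[u,t_{g+1})$. Consider an epoch from some round of this interval, at which its age is $a_0$, until it has played $a_1$ rounds, still within the interval. Put $k_0=\lceil a_0/M\rceil$ and $k_1=\lceil a_1/M\rceil$. By the preceding paragraph and Lemma 2, the conditional expected charge of its continued run is at most
$$M\bar\Delta_g(k_0+1)+2M\,\mathbb E\sum_{k_0<k\le k_1}\Delta_{J_k,g}\le C\big(\bar\Delta_ga_0+H_g\log(2a_1)+\Gamma a_1\big).\tag{9}$$
Charges are nonnegative, so (9) also bounds the real run.

**Step 3 (Sum over epochs).** The rounds of $\rho_g$ before $u$ cost at most $\bar\Delta_g(u-t_g)_+$.

Consider the epoch in progress at $u$. If $a(u)>\ell$, its charge is at most $\bar\Delta_g\ell\le\bar\Delta_ga(u)$. Otherwise (9) applies with $a_0=a(u)$ and $a_1\le\min\{L,2\ell\}$.

For each later epoch, (9) applies conditionally on its start, with $a_0=0$ and $a_1\le\min\{L,\ell\}$. By Lemma 3, the expected number of these epochs is at most $4+2\ell/L$. Adding the contributions proves Lemma 4. ∎

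## Appendix D. Proof of the Age after a Change (Lemma 5)

Write $a=a(t_g-D)$, $\varepsilon=\varepsilon_g$, $\beta=b(2A)$, $m'=\min\{\ell_g,D\}$ and $u=t_g+m'$. Let $F$ be the event that no epoch ends in the rounds $[t_g-D,u)$. Then
$$a(u)\le2D+a\mathbf 1_F.$$
The claim is immediate if $a\le2D$. It is also immediate if $\ell_g=1$, because then $\delta_g(A)=1$. Assume that neither holds. Since $a+2D\le2A$, all thresholds used in these rounds are at most $\beta$.

**Step 1 (The sentinel is kept).** The continued run has at most $2D/M+1$ explorer steps in these rounds. Each has index $k\ge a/M$. So some coin succeeds with probability at most
$$\Big(\frac{2D}M+1\Big)\frac{2M}a\le\frac{6D}a.$$
Otherwise, the record is not emptied and the sentinel remains the arm $i$ fixed by the conditioning.

**Step 2 (Two windows).** Any $x$ consecutive rounds of the continued run contain at least $\lfloor(1-\eta)x\rfloor$ sentinel rounds. For every integer $z\ge1$, the grid has an element in $[z/(1+\eta),z]$.

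Let $n$ and $w$ be the largest grid elements not exceeding $(1-\eta)D$ and $(1-\eta)m'$ respectively. Since $\eta\le1/4$ and $D\ge8$,
$$n\ge D/2,\qquad w\ge(1-2\eta)m'-1.$$
Let $\hat p$ be the average of $X_{i,t}$ over the last $n$ sentinel rounds before $t_g$. Let $\hat q$ be its average over the first $w$ sentinel rounds from $t_g$ on. Both sets of rounds are fixed by the conditioning. The expectations of these averages are $p=\mu_{i,g-1}$ and $q=\mu_{i,g}$.

**Step 3 (Missing the change).** We have $\sqrt{\beta/(2n)}\le\sqrt{\beta/D}\le\eta\varepsilon/2$. By (1), $|\hat p-p|\le\eta\varepsilon/2$ except with probability $2e^{-\beta}$.

Suppose that this holds, that no coin succeeds, and that $F$ occurs. Then Algorithm 3 compared these two windows without raising an alarm. Hence there is a $z$ with
$$|z-\hat p|\le\eta\varepsilon/2,\qquad w\,\mathrm{kl}(\hat q,z)\le\beta.$$
It follows that $|z-q|\ge(1-\eta)\varepsilon$. By the definition of $\Psi$,
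$$w\,\mathrm{kl}(\hat q,q)\ge\psi:=\Psi_{(1-\eta)\varepsilon}(w,\beta).$$
By (1), this has probability at most $2e^{-\psi}$.

**Step 4 (Conclusion).** Since $a\le A\le e^\beta$,
$$a\,\mathbb P(F)\le6D+2+2Ae^{-\psi}.$$
If $\ell_g<D$, monotonicity gives $e^{-\psi}\le\delta_g(A)$. If $\ell_g\ge D$, then $w=n\ge D/2$, and Lemma 1(c) gives $\psi\ge w(1-\eta)^2\varepsilon^2-\beta\ge\beta$. In that case $Ae^{-\psi}\le1$. ∎

## Appendix E. Proof of the Regret Bound of SCPD (Theorem 1)

For clear $g\ge1$ put $D_g=D(t_g,\varepsilon_g)$, and put $D_0=0$. Lemma 4 with $u=1$ handles piece $0$. Fix $g\ge1$, and let $h<g$ be the last clear changepoint before $g$.

**Step 1 (Age after a clear changepoint).** If $h\ge1$, Lemma 5 with $A=t_h$ gives $\mathbb Ea(t_h+D_h)\le CD_h$. The same bound is trivial for $h=0$. The age grows by at most one per round, so
$$\mathbb Ea(t)\le C(t-t_h)\qquad\text{for }t\ge t_h+D_h.\tag{10}$$

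**Step 2 (Option (b)).** By (10), $\mathbb Ea(t_g)\le Cs_g$. Lemma 4 with $j=g$ and $u=t_g$ gives the term $\bar\Delta_gs_g$. The bound $R^{(g)}\le\bar\Delta_g\ell_g$ is trivial.

**Step 3 (Option (a)).** Suppose that $g$ is clear, and put $\tau=t_g-D_g$. Both $D_h$ and $D_g$ are at most $s_g/2$, so $\tau\ge t_h+D_h$. Set $A=a(\tau)+D_g$. Then $A\le t_g$, and (10) gives $\mathbb EA\le Cs_g$.

Condition on the history before round $\tau$. This fixes $A$ and $D=D(A,\varepsilon_g)\le D_g$, and it guarantees $a(t_g-D)\le A$. Put $u_g=t_g+D$. Lemma 5 and Jensen's inequality give
$$\mathbb E\big[u_g-t_g+a(u_g)\big]\le C\,\mathbb ED\le\frac{C\log(2\,\mathbb EA)}{\varepsilon_g^2}\le Cd_g.\tag{11}$$
Now apply Lemma 4 with $j=g$ and $u=u_g$.

**Step 4 (Option (c)).** Suppose that $g-1$ is clear. Apply Lemma 4 with $j=g-1$ and $u=u_{g-1}$, where $u_0=1$. By (11), $\mathbb Ea(u)\le Cd_{g-1}$. Finally, $\log(2(\ell_{g-1}+\ell_g))\le\log(2\ell_{g-1})+\log(2\ell_g)$.

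Summing over $g$ proves the theorem. If all changepoints are clear, then $s_g=\ell_{g-1}$, which gives (2). ∎

## Appendix F. Proof of Theorem 2 and Corollary 1

**Step 1 (Short and long pieces).** Put $D_g=D(A_g,\varepsilon_g)\le C\log(2N)/\varepsilon_g^2$ for $g\ge1$. Call piece $g<G$ *short* if $\ell_g<D_{g+1}$. Call every other piece, including piece $G$, *long*. The short pieces cost at most $\bar\Delta\sum_gD_g$ in total.

For a long piece $g$, let $h\le g$ be the least index such that the pieces $h,\dots,g-1$ are all short. Then
$$t_g-t_h\le\sum_{k=h+1}^gD_k.$$
The index sets $\{h,\dots,g\}$ of different long pieces are disjoint.

**Step 2 (Regret of a long piece).** If $h=0$, take $u=t_g$, for which $a(u)\le t_g-t_0$.

If $h\ge1$, then piece $h-1$ is long, so $\ell_{h-1}\ge D_h$. Lemma 5 therefore applies to changepoint $h$ with $A=A_h$. Take
$$u=\max\big\{t_g,\ t_h+\min\{\ell_h,D_h\}\big\}\in[t_g,t_{g+1}].$$
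We obtain
$$\mathbb E\big[u-t_g+a(u)\big]\le C\sum_{k=h}^gD_k+2A_h\delta_h(A_h)\mathbf 1\{\ell_h<D_h\}.$$
In both cases apply Lemma 4 with $j=g$. In the special case $h=G$ and $\ell_G<D_G$, use $R^{(G)}\le\bar\Delta D_G$ instead, so that no term $\delta_G$ appears. Summing over the long pieces proves (3).

**Step 3 (Corollary 1).** For $\varepsilon\le1/2$, convexity gives
$$I(\varepsilon)-I((1-\eta)\varepsilon)\le\frac{\eta\varepsilon^2}{1-\varepsilon^2}\le3\eta I(\varepsilon).$$
Also $2I(\varepsilon)\le1$. By Lemma 1(c), the spacing condition and $\eta\le\kappa/20$,
$$-\log\delta_g(A_g)\ge2(1-5\eta)\ell_gI(\varepsilon_g)-1-b(2A_g)\ge(2+\kappa)\log A_g-1-b(2A_g).$$
Therefore
$$A_g\delta_g(A_g)\le128eM^2A_g^{-\kappa}\log^4(2eA_g)\le C_\kappa.$$
The last sum in (3) is thus absorbed by the terms $\bar\Delta/\varepsilon_g^2$. ∎

## Appendix G. Proof of the Regret Lower Bound (Theorem 3)

Write $\mathbb P_0$ and $\mathbb P_s$ for the laws under $\nu_0$ and $\nu_s$. Let $Y$ be the number of pulls of arms other than arm 1. Suppose that the first alternative fails, so that $\mathbb E_0Y<n/(32W)$. Put $J=|\mathcal S|\ge n/(4m)$.

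For $s\in\mathcal S$, the window $[s,s+W)$ lies within the horizon. Define
$$E_s=\Big\{\sum_{t=s}^{s+m-1}X_{1,t}=k\Big\},\qquad F_s=\{\text{only arm 1 is pulled in }[s,s+W)\}.$$
The events $E_s$ refer to the full table of rewards, observed or not. Under $\mathbb P_0$ they are independent, each with probability $P_p$.

**Step 1 (Isolated marks).** Put $\sigma=m/(2W)\le P_p$. Mark $s$ if $E_s$ occurs and an independent coin with success probability $\sigma/P_p$ succeeds. Under $\mathbb P_0$, the marks are independent and have probability $\sigma$.

Call a marked $s$ *isolated* if there is no mark in $(s,s+W)$. That interval contains at most $W/m$ points of $\mathcal S$. So each $s$ is marked and isolated with probability at least $\sigma(1-\sigma W/m)=\sigma/2$.

**Step 2 (A pattern that the policy ignores).** The windows of isolated marks are disjoint. Hence $F_s$ fails for at most $Y$ of them. Since $\mathbb E_0Y<n/(32W)\le J\sigma/4$,
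$$\sum_{s\in\mathcal S}\sigma\,\mathbb P_0(F_s\mid E_s)=\sum_{s\in\mathcal S}\mathbb P_0(s\text{ is marked},\,F_s)\ge\frac{J\sigma}2-\mathbb E_0Y\ge\frac{J\sigma}4.$$
Some $s$ therefore has $\mathbb P_0(F_s\mid E_s)\ge1/4$.

**Step 3 (Change of measure).** The event $F_s$ is determined by the policy's randomness, the rewards before round $s$, and the rewards of arm 1 from round $s$ on. Given $E_s$, these variables have the same law under $\mathbb P_0$ and $\mathbb P_s$. Indeed, under both laws the $k$ successes of arm 1 are placed uniformly in $[s,s+m)$, and the remaining variables are unchanged. Hence
$$\mathbb P_s(F_s)\ge\mathbb P_s(E_s)\,\mathbb P_0(F_s\mid E_s)\ge P_q/4.$$
On $F_s$, the policy loses $\Delta$ in each of $W-m\ge W/2$ rounds of state $\mathsf A'$. This gives the second alternative. ∎

## Appendix H. Proof of the Minimax Exponent (Theorem 4)

Write $I=I(\varepsilon)$.

**Step 1 (Upper bound).** Fix $y\in[0,1]$ and $M$, and take $L=\lceil Z^y\rceil$. Every instance in the class has $H_g\le K/\Delta$. So the first term of (3) is at most $GZ^{1-y+o(1)}$.

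Since $b(2L)/\log Z\to y$, Lemma 1(a) gives, uniformly over the class,
$$A_g\delta_g(A_g)\le L\exp\big\{-\Psi_{(1-\eta)\varepsilon}\big((1-2\eta)m-1,\ b(2L)\big)\big\}\le Z^{\,y-\Psi_{(1-\eta)\varepsilon}((1-2\eta)c,\,y)+o(1)}.$$
Take the upper limit as $Z\to\infty$. Then let $M\to\infty$, using lower semicontinuity again, and minimize over $y$. This gives
$$\limsup\frac{\log(R^*/G)}{\log Z}\le\alpha.$$
If $cI>1$, Corollary 1 with $L=\lfloor Z\rfloor$ and $\kappa=\min\{1,cI-1\}$ gives $R^*=O(G\log Z)$.

**Step 2 (Concatenation).** Put $B=\lfloor(G+2)/4\rfloor\in[G/5,G/2]$ and $n=\lfloor T/B\rfloor-m$. For large $Z$ we have $n\ge Z$. Fix $p,q\in[\frac14,\frac34]$ with $|p-q|\ge\varepsilon$.

Form $B$ stretches of $n$ rounds. Each stretch follows $\nu_0$, some $\nu_s$, or the constant state $\mathsf A'$. Separate consecutive stretches by $m$ rounds of state $\mathsf B$, and prolong the last piece up to round $T$. The resulting instance has at most $4B-2\le G$ changepoints, and all its pieces have length at least $m$. It therefore belongs to the class.

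Choose the stretches in chronological order. Once the earlier ones are fixed, the learner acts on the next stretch as a randomized $n$-round policy, whose randomness includes the earlier history. Later choices do not affect its regret on that stretch. So if every $n$-round policy has regret at least $r$ on one of the permitted stretches, then $R^*\ge Gr/5$.

**Step 3 (Logarithmic lower bound).** Take $p=\frac12$ and $q=\frac12+\varepsilon$. Let $R$ and $R'$ be the regrets of an $n$-round policy in the constant states $\mathsf A$ and $\mathsf A'$. The relative entropy between the two laws of the history is $dR/\Delta$, where $d=\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to the event that arm 1 is pulled at most $n/2$ times. This gives
$$R+R'\ge\frac{\Delta n}4e^{-dR/\Delta}.$$
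Hence $\max\{R,R'\}=\Omega(\log n)$, and Step 2 gives $R^*=\Omega(G\log Z)$. This settles the case $\alpha=0$.

**Step 4 (Polynomial lower bound).** Suppose that $\alpha>0$. Taking $y=1/2$ shows that $\alpha\le1/2$. Put $y^*=1-\alpha$. For $y\in(y^*,1]$ we have $1-y<\alpha$, so $y-\Psi_\varepsilon(c,y)\ge\alpha$. By lower semicontinuity, $\Psi_\varepsilon(c,y^*)\le y^*-\alpha$.

By Lemma 1(b), there are $x,p,q\in[\frac14,\frac34]$ with
$$|p-q|\ge\varepsilon,\qquad c\,\mathrm{kl}(x,p)\le y^*,\qquad c\,\mathrm{kl}(x,q)\le y^*-\alpha.$$
Take $k=\lfloor xm\rfloor$. The bound $P_z\ge e^{-m\,\mathrm{kl}(k/m,z)}/(m+1)^2$ (Cover and Thomas, 2006, Theorem 11.1.4) gives
$$P_p\ge Z^{-y^*-o(1)},\qquad P_q\ge Z^{\alpha-y^*-o(1)}.$$
Fix $\xi\in(0,\alpha)$ and take $W=\lceil Z^{y^*+\xi}\rceil$. The hypotheses of Theorem 3 hold for large $Z$. Both of its alternatives give regret at least $Z^{\alpha-\xi-o(1)}$. Apply Step 2 and let $\xi\downarrow0$.

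**Step 5 (Location of the threshold).** If $cI\ge1$, Lemma 1(c) gives $1-\Psi_\varepsilon(c,1)\le2-2cI\le0$. Taking $y=1$ shows that $\alpha=0$.

Suppose that $cI<1$. For $y\le cI$ we have $1-y\ge1-cI$. For $y\ge cI$, Lemma 1 gives $\Psi_\varepsilon(c,y)\le cI$, so the two entries of the maximum sum to at least $1-cI$. Hence $\alpha\ge(1-cI)/2$.

**Step 6 (Proof of (4)).** For $x,z\in[\frac12-\varepsilon,\frac12+\varepsilon]$, formula (5) gives
$$2(x-z)^2\le\mathrm{kl}(x,z)\le\frac{2(x-z)^2}{1-4\varepsilon^2}.$$
Put $\theta'=\theta/(1-4\varepsilon^2)$. By Lemma 1(b),
$$(\sqrt\theta-\sqrt y)_+^2\le\Psi_\varepsilon(c,y)\le(\sqrt{\theta'}-\sqrt y)_+^2.$$
It remains to minimize $\max\{1-y,\ y-(\sqrt\theta-\sqrt y)_+^2\}$ over $y\in[0,1]$. The first entry decreases in $y$ and the second increases. The minimizer is $y=1/2$ if $\theta\le1/2$, and $y=1$ if $\theta\ge4$. Otherwise the two entries are equal at $\sqrt y=\sqrt{2\theta+1}-\sqrt\theta$. In each case the value is $\alpha_0(\theta)$. ∎
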